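# An exponential obstruction to projection AM–GM at condition number one

Claude

*Autonomous unpublished manuscript*

**Two rational orthonormal bases and the growth of the best rank-one multiplier**

## Abstract

Does a well-conditioned mean restore the arithmetic–geometric mean inequality for rank-one projections? Goyal [1] showed that the Loewner-order inequality admits no finite multiplier, using means whose condition number tends to infinity, and left bounded condition numbers open. Here the inequality is shown to fail exponentially when the mean is a multiple of the identity. For odd $d$, two rational orthonormal bases of $\mathbb R^d$ require a multiplier asymptotic to $(e/2)^d/(\sqrt2\,d)$ or larger. Failure already occurs for $d=7$. The same examples refute the Recht–Ré norm inequality for unit-norm tight frames. For any condition number $\kappa>1$ and all large $n\equiv1\pmod 4$, a second family of $n$ rank-one projections in dimension four requires a multiplier $\kappa^{n-O(\log n)}$. Conversely, the multiplier $(8e)^d\kappa^n$ suffices for real rank-one projections in dimension $d$. For this class the first example therefore has the optimal order $e^{\Theta(d)}$, and the second has the optimal base $\kappa$.

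## 1 The remaining problem

For real symmetric matrices $P_1,\dots,P_n$, put

$$A=\frac1n\sum_{i=1}^nP_i,\qquad G=\frac1{n!}\sum_{\sigma\in S_n}P_{\sigma(1)}\cdots P_{\sigma(n)}.$$

The comparison

$$G\preceq C\,A^n \tag{1}$$

for orthogonal projections, with $C=1$, originates in work of Sun, Luo and Ye [2]. Goyal [1] constructed three rank-one projections whose mean has condition number $\kappa$ and for which (1) forces $C\ge(\kappa-1)^2$. As noted there, this says nothing against a multiplier that is allowed to depend on a bound for $\kappa$.

Let $C_n(d,\kappa)$ be the least $C$ such that (1) holds for all families of $n$ real rank-one orthogonal projections, in dimension at most $d$, whose mean is positive definite with condition number at most $\kappa$. Dimension one shows that $C_n(d,\kappa)\ge1$.

The most restrictive case is $\kappa=1$. The mean is then scalar, so the projections come from a unit-norm tight frame. A counterexample in this case also violates the spectral-norm inequality

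$$\|G\|\le\|A\|^n \tag{2}$$

proposed by Recht and Ré [3] for positive-semidefinite matrices. Inequality (2) is false in that generality [4, 5], but those refutations do not supply rank-one projections.

Section 2 gives the main example, with $\kappa=1$. Section 3 treats $\kappa>1$ in a fixed dimension. Section 4 bounds how far either example can be improved, and Section 5 discusses earlier work. Throughout, $e_i$ are the coordinate vectors, $w$ is the all-ones vector, and $J=ww^T$.

## 2 A rational counterexample with scalar mean

The matrix $I-\frac2dJ$ is the reflection of $\mathbb R^d$ in $w^\perp$. Its columns $h_i=e_i-\frac2d\,w$ form an orthonormal basis.

**Theorem 1.** *Let $n=2d$, and set*

$$P_i=e_ie_i^T,\qquad P_{d+i}=h_ih_i^T\qquad(1\le i\le d).$$

*These rank-one orthogonal projections have rational entries and mean $A=I/d$. They satisfy $Gw=\rho_d\,A^nw$, where*

$$\rho_d=\frac{(-d)^d}{(2d-1)!!}\,\tau_d,\qquad \tau_d=\sum_{m=0}^d\binom{d+m}{2m}\,m!\left(-\frac2d\right)^m. \tag{3}$$

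*One has $\rho_7=359/297$ and, as $d\to\infty$,*

$$\rho_d=(-1)^{d+1}\,\frac{(e/2)^d}{\sqrt2\,d}\,\bigl(1+O(d^{-1/2})\bigr). \tag{4}$$

*Hence no finite $C$ makes (1) valid for all unit-norm tight frames, and no constant factor repairs (2) for them.*

*Proof.* The projections of each basis sum to $I$, so $A=I/d$. Conjugation by a coordinate permutation permutes the $2d$ projections and therefore fixes $G$. It follows that $Gw$ is a multiple of $w$.

**The exact value.** Distinct projections from the same basis have product zero. Only orderings that alternate between the bases can therefore contribute. Reversal pairs those starting in one basis with those starting in the other. Since $w^Te_i=1$, $w^Th_i=-1$ and $e_i^Th_j=\delta_{ij}-2/d$,

$$(2d)!\;w^TGw=-2\sum_{\alpha,\beta\in S_d}\ \prod_{i=1}^{d}\Bigl(\delta_{\alpha_i\beta_i}-\frac2d\Bigr)\prod_{i=1}^{d-1}\Bigl(\delta_{\beta_i\alpha_{i+1}}-\frac2d\Bigr). \tag{5}$$

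View the $2d-1$ factors as the edges of a path with vertex labels $\alpha_1,\beta_1,\dots,\alpha_d,\beta_d$. Expand the product by choosing the edges that contribute their Kronecker symbol.

Two chosen edges with a common vertex would force a repeated value in $\alpha$ or in $\beta$. So the chosen edges must be disjoint. There are $\binom{2d-j}{j}$ sets of $j$ disjoint edges. For each such set, exactly $d!\,(d-j)!$ pairs $(\alpha,\beta)$ satisfy the $j$ prescribed equalities. The sum in (5) is thus

$$d!\sum_{j=0}^d\binom{2d-j}{j}(d-j)!\left(-\frac2d\right)^{2d-1-j}=d!\left(-\frac2d\right)^{d-1}\tau_d,$$

where $m=d-j$. Dividing by $w^TA^nw=d^{1-2d}$ and using $(2d)!=2^d\,d!\,(2d-1)!!$ gives (3).

For $d=7$, the eight terms are

$$\begin{aligned}7^6\tau_7&=117649-941192+2420208-3457440\\&\quad+3104640-1774080+599040-92160=-23335.\end{aligned}$$

Since $13!!=135135$, this gives $\rho_7=7\cdot23335/135135=359/297$.

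**The asymptotic value.** Stirling's formula gives

$$\frac{d^d}{(2d-1)!!}=\frac{(e/2)^d}{\sqrt2}\bigl(1+O(1/d)\bigr).$$

It remains to prove

$$\tau_d=-\frac1d+O(d^{-3/2}). \tag{6}$$

Put $\varphi_d(x)=\sum_m\binom{d+m}{2m}(-x)^m$. Writing $m!$ as a gamma integral gives

$$\tau_d=\frac d2\int_0^\infty e^{-dx/2}\varphi_d(x)\,\mathrm dx. \tag{7}$$

Pascal's rule gives $\varphi_{d+1}=(2-x)\varphi_d-\varphi_{d-1}$, with $\varphi_0=1$ and $\varphi_1=1-x$. By induction,

$$\varphi_d(4\sin^2\theta)=\frac{\cos((2d+1)\theta)}{\cos\theta}.$$

In particular, all $d$ zeros of $\varphi_d$ lie in $(0,4)$. Its leading coefficient is $\pm1$, so for $x\ge4$,

$$|\varphi_d(x)|\le x^d\le(4e^{x/4-1})^d.$$

The range $x\ge4$ therefore contributes at most $2(4/e^2)^d$ in absolute value to (7).

On $[0,4]$, substitute $x=4\sin^2\theta$. The contribution becomes

$$4d\int_0^{\pi/2}F(\theta)\cos(\omega\theta)\,\mathrm d\theta,\qquad \omega=2d+1,\quad F=e^{\psi}\sin\theta,\quad \psi=-2d\sin^2\theta.$$

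On this interval $\psi\le-d\theta^2/2$, $|\psi'|\le4d\theta$, $|\psi''|\le4d$ and $|\psi'''|\le8d$. The product rule gives

$$|F'''|=O\bigl((d+d^2\theta^2+d^3\theta^4)\,e^{-d\theta^2/2}\bigr),\qquad\text{so}\qquad\int_0^{\pi/2}|F'''|=O(\sqrt d).$$

Three integrations by parts yield

$$\int_0^{\pi/2}F\cos\omega\theta=\left[\frac{F\sin\omega\theta}{\omega}+\frac{F'\cos\omega\theta}{\omega^2}-\frac{F''\sin\omega\theta}{\omega^3}\right]_0^{\pi/2}+\frac1{\omega^3}\int_0^{\pi/2}F'''\sin\omega\theta.$$

The bracket is $O(e^{-2d})$ at $\pi/2$ and equals $\omega^{-2}$ at $0$. The last term is $O(d^{-5/2})$. Multiplication by $4d$ proves (6), and hence (4). Along odd $d$ one has $\rho_d\to+\infty$, which proves the final assertion. $\square$

The term $m=0$ in (3) comes from orderings in which every $e_i$ is adjacent to its near copy $h_i$. This term already has size about $(e/2)^d$. By (6), the remaining terms reverse its sign but reduce it only by a factor $d$. In terms of the number of factors, the violation grows like $(e/2)^{n/2}/n$, where $(e/2)^{1/2}\approx1.166$.

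## 3 An exponential obstruction in dimension four

Theorem 1 lets the dimension grow. Once $\kappa>1$, a fixed dimension suffices. The next example repeats a four-dimensional analogue of the family in [1] and inserts one further projection, which turns the relevant quadratic form into the integral of a square.

**Theorem 2.** *Let $\kappa>1$ and $n=4k+1$, where $k$ is an integer with $k\ge(\kappa+3)/(4(\kappa-1))$. There are $n$ rank-one orthogonal projections on $\mathbb R^4$, with repetitions, whose mean is positive definite with condition number $\kappa$ and for which (1) requires*

$$C\ \ge\ \frac{(\kappa-1)^2\,\kappa^{\,n-5}}{n^{11}}.$$

*Their entries are rational if $\sqrt\kappa$ is rational.*

*Proof.* Put

$$\gamma=\frac{\kappa-1}4,\qquad V=I+\frac{\sqrt\kappa-1}4\,J,\qquad a=\frac{e_1-e_2}{\sqrt2},\qquad b=\frac{e_3-e_4}{\sqrt2}.$$

Then $V^2=I+\gamma J$, $Va=a$ and $Vb=b$. The columns $v_j$ of $V$ have squared norm $1+\gamma$. Take $k$ copies of each $v_jv_j^T/(1+\gamma)$ and one copy of $bb^T$. These matrices are rational when $\sqrt\kappa$ is.

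The eigenvalues of $A$ are $k/(n(1+\gamma))$ times

$$\kappa,\quad1,\quad1,\quad1+\frac{1+\gamma}k.$$

The assumption on $k$ makes the last number at most $\kappa$, so the condition number is $\kappa$. The vector $a$ belongs to the least eigenvalue, and

$$a^TA^na\le\bigl(4(1+\gamma)\bigr)^{-4k}. \tag{8}$$

Let $Z=\operatorname{diag}(z_1,\dots,z_4)$ and $R=(I-VZV)^{-1}$. This symmetric matrix is the generating series of all words in the letters $v_jv_j^T$. Each word with $k$ copies of every letter and one copy of $bb^T$ arises from $k!^4$ orderings. Hence

$$a^TGa=\frac{k!^4}{n!\,(1+\gamma)^{4k}}\,\Lambda,\qquad \Lambda=[(z_1z_2z_3z_4)^k]\,(a^TRb)^2, \tag{9}$$

where the bracket denotes coefficient extraction.

Write $y_j=z_j/(1-z_j)$ and $Y=\operatorname{diag}(y)$. The Sherman–Morrison formula gives

$$R=I+V(Y^{-1}-\gamma J)^{-1}V=I+V\Bigl(Y+\frac{\gamma\,yy^T}{1-\gamma\,w^Ty}\Bigr)V.$$

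Since $a$ and $b$ have disjoint supports,

$$a^TRb=\frac\gamma2\,\frac{(y_1-y_2)(y_3-y_4)}{1-\gamma\,w^Ty}.$$

Define

$$L(u)=[z^k]\,e^{uz/(1-z)}=\sum_{j=1}^k\binom{k-1}{j-1}\frac{u^j}{j!}.$$

Differentiating in $u$ shows that

$$[(z_1z_2)^k]\,(y_1-y_2)^2e^{u(y_1+y_2)}=2\,(LL''-L'^2)(u).$$

Coefficientwise, $(1-\gamma w^Ty)^{-2}=\int_0^\infty se^{-s}e^{s\gamma w^Ty}\,\mathrm ds$. The variables now separate into two identical pairs, giving

$$\Lambda=\gamma^2\int_0^\infty se^{-s}\bigl((L'^2-LL'')(\gamma s)\bigr)^2\,\mathrm ds.$$

In terms of the Laguerre orthogonal polynomials, $L(u)=\frac ukL^{(1)}_{k-1}(-u)$. Its zeros $u_1,\dots,u_k$ are therefore real, and one of them is $0$. For $u>0$,

$$(L'^2-LL'')(u)=L(u)^2\sum_i\frac1{(u-u_i)^2}\ \ge\ \frac{L(u)^2}{u^2}.$$

Keeping only the $j$th term of $L$ gives, for each $1\le j\le k$,

$$\Lambda\ge\gamma^{-2}\int_0^\infty s^{-3}e^{-s}L(\gamma s)^4\,\mathrm ds\ge\gamma^{4j-2}\binom{k-1}{j-1}^4\frac{(4j-3)!}{j!^4}.$$

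The number $(4j)!/j!^4$ is the largest of at most $n^3$ multinomial coefficients with sum $4^{4j}$. Thus $(4j-3)!/j!^4\ge4^{4j}/n^6$. Because $1+4\gamma=\kappa$, the binomial theorem provides a $j$ with $\binom{k-1}{j-1}(4\gamma)^{j-1}\ge\kappa^{k-1}/k$. For this $j$,

$$\Lambda\ge\frac1{\gamma^2n^6}\Bigl(\frac{4\gamma\,\kappa^{k-1}}k\Bigr)^4\ge\frac{(\kappa-1)^2\kappa^{n-5}}{n^{10}}.$$

Finally, $k!^4/n!\ge4^{-4k}/n$. Equations (8) and (9) then give $a^TGa\ge(\Lambda/n)\,a^TA^na$. $\square$

## 4 The limits of the obstruction

The upper bound uses the rearrangement inequality of Brascamp, Lieb and Luttinger [6] in the following form. Let $f_1,\dots,f_m$ be nonnegative measurable functions on $\mathbb C=\mathbb R^2$ that vanish at infinity, and let $f_i^*$ be their symmetric decreasing rearrangements. For *real* vectors $b_1,\dots,b_m\in\mathbb R^d$,

$$\int_{\mathbb C^d}\prod_if_i(b_i^T\xi)\,\mathrm d\xi\ \le\ \int_{\mathbb C^d}\prod_if_i^*(b_i^T\xi)\,\mathrm d\xi. \tag{10}$$

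**Theorem 3.** *Let $P_i=a_ia_i^T$ for nonzero vectors $a_1,\dots,a_n\in\mathbb R^d$ of arbitrary lengths. Then*

$$\|G\|\le(8e)^d\,\|A\|^n.$$

*Proof.* Scale so that $\|A\|=1/n$, and put

$$D=I-\sum_iP_i\succeq0,\qquad B(t)=D+\sum_it_iP_i.$$

Fix a unit vector $x\in\mathbb R^d$, and let the columns of $U$ be an orthonormal basis of $x^\perp$. Define $p(t)=\det(U^TB(t)U)$, with $p=1$ if $d=1$. By Cauchy–Binet, $p$ is affine in each variable, has nonnegative coefficients, and has degree at most $d-1$. Also $p(1,\dots,1)=1$. By Cramer's rule,

$$x^TB(t)^{-1}x=\frac{p(t)}{\det B(t)}.$$

**An integral bound.** Since $B(t)=I-\sum_i(1-t_i)P_i$, the Neumann series gives

$$n!\,x^TGx=(-1)^n\,\partial_1\cdots\partial_n\frac{p(t)}{\det B(t)}\bigg|_{t=(1,\dots,1)}.$$

Let $\mu$ be $\pi^{-d}$ times Lebesgue measure on $\mathbb C^d$. For $B\succ0$ one has $1/\det B=\int e^{-\xi^*B\xi}\,\mathrm d\mu$. Put $u_i=|a_i^T\xi|^2$, which is positive almost everywhere.

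At $t_i=1$, the operator $-\partial_i$ sends $e^{-t_iu_i}$ to $u_ie^{-u_i}$, and sends $t_ie^{-t_iu_i}$ to $(1-u_i^{-1})\,u_ie^{-u_i}$. Apply this to each monomial of $p$ and take absolute values:

$$n!\,|x^TGx|\le\int e^{-\xi^*D\xi}\;p\bigl(|1-u_1^{-1}|,\dots,|1-u_n^{-1}|\bigr)\prod_iu_ie^{-u_i}\,\mathrm d\mu. \tag{11}$$

**Separating the variables.** Let $c$ maximize $p(t)e^{-\|t\|^2/8}$ over $[0,\infty)^n$. Then $p(c)>0$. Put $q_i=\partial_ip(c)/p(c)\ge0$. Optimality gives $q_i=c_i/4$ if $c_i>0$, and $q_i\le0$ if $c_i=0$. Thus $c_i=4q_i$ in both cases. The properties of $p$ imply $c_iq_i\le1$ and $\sum_ic_iq_i\le d-1$. Consequently the numbers $s_i=\max\{q_i,\,1/(2\sqrt n)\}$ satisfy

$$\frac1{2\sqrt n}\le s_i\le\frac12,\qquad c_i\le4s_i,\qquad4\sum_is_i^2\le d. \tag{12}$$

The matrix $\Gamma_{ij}=a_i^TU\,(U^TB(c)U)^{-1}U^Ta_j$ is positive semidefinite and has diagonal entries $q_i$. For $t\ge0$ and $T=\operatorname{diag}(t)$, Hadamard's inequality gives

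$$p(t)\le p(c+t)=p(c)\det\bigl(I+T^{1/2}\Gamma T^{1/2}\bigr)\le p(c)\prod_i(1+s_it_i). \tag{13}$$

Next, for $u>0$ and $0<s\le1/2$,

$$\bigl(u+s|u-1|\bigr)e^{-u}\le e^{-1+4s^2-s|u-1|}. \tag{14}$$

To prove this, put $v=u-1$ and choose $\varepsilon=\pm s$ with $\varepsilon v=s|v|$. Let $r=(1-\varepsilon)/(1+\varepsilon)$. The bound $\log X\le rX-1-\log r$ gives

$$\log\bigl(1+(1+\varepsilon)v\bigr)-(1-\varepsilon)v\le r-1-\log r.$$

Since $2s\le\log\frac{1+s}{1-s}\le\frac{2s}{1-s^2}$, the right side is at most $2s^2/(1-s)\le4s^2$ for either sign of $\varepsilon$. This is (14).

Combining (11)–(14),

$$n!\,|x^TGx|\le e^{d-n}\,p(c)\int e^{-\xi^*D\xi}\prod_ie^{-s_i|u_i-1|}\,\mathrm d\mu. \tag{15}$$

**Rearrangement.** The set $\{\zeta\in\mathbb C:\ ||\zeta|^2-1|<y\}$ has area at most $2\pi y$. The symmetric decreasing rearrangement of $e^{-s_i||\zeta|^2-1|}$ is therefore at most $e^{-s_i|\zeta|^2/2}$.

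Write $D=\sum_jb_jb_j^T$ with real $b_j$. Then $e^{-\xi^*D\xi}=\prod_je^{-|b_j^T\xi|^2}$, and rearrangement leaves these factors unchanged. By (10), the integral in (15) is at most $1/\det B(s/2)$, where $s=(s_1,\dots,s_n)$.

By (12), $p(c)\le8^{d-1}p(s/2)$ and $B(s/2)\succeq I/(4\sqrt n)$. Hence

$$n!\,|x^TGx|\le e^{d-n}\,8^{d-1}\,x^TB(s/2)^{-1}x\le(8e)^d\sqrt n\,e^{-n}.$$

Since $n!\ge\sqrt n\,(n/e)^n$, this gives $|x^TGx|\le(8e)^dn^{-n}$. The matrix $G$ is symmetric, so the norm bound follows. $\square$

**Corollary 4 (Growth of the best multiplier).** *For all $n,d\ge1$ and $\kappa\ge1$, one has $C_n(d,\kappa)\le(8e)^d\kappa^n$. Moreover,*

$$\Bigl(\frac e2-o(1)\Bigr)^d\le\sup_nC_n(d,1)\le(8e)^d\qquad(d\to\infty),$$

*and*

$$\limsup_{n\to\infty}C_n(d,\kappa)^{1/n}=\kappa\qquad(d\ge4,\ \kappa\ge1).$$

*In particular, for fixed $d\ge4$, the multiplier $C_n(d,\kappa)$ is bounded in $n$ if and only if $\kappa=1$.*

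*Proof.* The condition-number bound gives $\|A\|^nI\preceq\kappa^nA^n$, so Theorem 3 yields all the upper bounds. The first lower bound is Theorem 1 in whichever of the dimensions $d$ and $d-1$ is odd. The second is Theorem 2 when $\kappa>1$, and follows from $C_n(d,1)\ge1$ when $\kappa=1$. $\square$

With only three factors, the family in [1] cannot be improved at all.

**Proposition 5 (Three factors).** *For $d\ge3$ and $\kappa\ge1$,*

$$C_3(d,\kappa)=\max\{1,(\kappa-1)^2\}.$$

*Proof.* Let $\{i,j,k\}=\{1,2,3\}$. Since $(P_i-P_j)P_k(P_i-P_j)\succeq0$ and $(P_i+P_j)P_k=(3A-I)P_k$,

$$P_iP_kP_j+P_jP_kP_i\preceq\tfrac12(3A-I)P_k(3A-I).$$

Summing over $k$ gives $G\preceq\frac14A(3A-I)^2$. The mean has trace one and is positive definite in dimension at most three. Each of its eigenvalues $t$ therefore satisfies $1\le1/t\le1+2\kappa$, and

$$\frac{t(3t-1)^2}{4t^3}=\Bigl(\frac{1/t-3}2\Bigr)^2\le\max\{1,(\kappa-1)^2\}.$$

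The value $1$ is attained in dimension one. The value $(\kappa-1)^2$ is attained by the family of [1, Section 3] described in Section 1. $\square$

## 5 Prior work and scope

The nearest earlier results fall into five groups.

1. Goyal [1] obtains an unbounded ratio with three rank-one projections by letting $\kappa\to\infty$. That paper credits an earlier public record of the Omega Institute for a single counterexample, whose mean has condition number 4. The constructions here are related to the vectors $(1-r)w+3re_i$ used in [1]. For $d=3$, the two bases of Theorem 1 correspond to $r=1$ and $r=-1$.

2. Lai and Lim [4] refute the Recht–Ré conjecture for general positive-semidefinite matrices by semidefinite programming. De Sa [5] gives an explicit permutation-symmetric counterexample with scalar mean, which is the closest precedent for Theorem 1. His factors have eigenvalues $0,1,2$, so they are neither projections nor of rank one, and his violation stays bounded as $n$ grows.

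3. Recht and Ré [3] examine unit-norm tight frames specifically. They record Harrow's example, in which one *fixed* ordering gives an exponentially large ratio. They then prove that symmetrization restores (2) for planar harmonic frames. Theorem 1 shows that an exponential ratio can survive symmetrization. Zhao [7] uses two orthonormal bases of the plane to refute an auxiliary four-matrix inequality of Zhang [8], but that example satisfies (2).

4. Liu [9] obtains exponential counterexamples from projections of high rank when the norm is taken *before* averaging. That comparison is different, since it allows no cancellation between orderings.

5. For arbitrary positive-semidefinite matrices, Recht and Ré [3] prove (2) with the extra factor $d^n$. Albar, Junge and Zhao [10] obtain dimension-free factors that grow with the length of the product. The purpose of Theorem 3 is to match the two examples, which requires a bound that is singly exponential in $d$ and uniform in $n$.

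Several tools are borrowed. The count of disjoint edges in Section 2 is the one used in Kaplansky's solution of the ménage problem [11]. Counting words through integrals of Laguerre polynomials goes back to Even and Gillis [12]. Complex Gaussian integrals are standard in the study of positive-semidefinite permanents; see [13]. The choice of $c$ in Theorem 3 is modelled on Lewis's determinant maximization [14]. The completion of a square in Proposition 5 is of the kind used in [8].

The exact exponential base in $d$ is not determined: Corollary 4 places it between $e/2$ and $8e$. Dimensions seven and four are not claimed to be minimal. Theorem 3 is proved only for real factors of rank one. The examples lack the nonsingular block structure of the coordinate-descent application in [2], and no conclusion about that algorithm is drawn.

## 6 Verification and disclosure

This note was produced by an AI system. It has not been machine-checked or peer reviewed. The only numerical computation in the proofs is the eight-term integer sum displayed in Section 2.
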